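\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\T}{\mathbb T}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\begin{document}
\title{The Optimal Latent Dimension for Permutation-Invariant Functions on Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many numbers must a continuous permutation-invariant encoder output in order to represent all invariant functions of a weighted graph, or of a tensor of order $K\ge2$ on $N$ nodes? For inputs with $n$ entries, the answer was known to lie between $n$ and $2n+1$. We prove that it is $(2-o(1))n$ as $N\to\infty$, uniformly in the feature dimension. We also determine how much can be saved by restricting the inputs, as is done when nodes are labeled by an identifier. If an encoder of latent dimension $M$ is valid outside a closed set of dimension $s<n$, then $M+s\ge(2-o(1))n$, and this is attained for every $s$. At one end of this trade-off, identifiable tensors with short labels have a sum-decomposable model of latent dimension $(1+o(1))n$. Finally, we show that universal approximation has the same threshold as universal representation. Every continuous invariant encoder of latent dimension at most $(2-\varepsilon)n$ confuses two tensors whose normalized edit distance is at least a positive constant that does not depend on $N$.
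\end{abstract}

\section{Introduction}
Molecules, circuits and relational databases are commonly stored as tensors whose indices name a set of nodes. The names are arbitrary, so a prediction should not change when the nodes are permuted. Most invariant models have the form $\rho\circ\Phi$, where the \emph{encoder} $\Phi$ is a continuous invariant map to $\R^M$ and the \emph{decoder} $\rho$ is unconstrained. Deep Sets \citep{zaheer} and invariant graph networks \citep{maron} are examples. An encoder gives a \emph{universal representation} if every continuous invariant function can be decoded from it. The smallest \emph{latent dimension} $M$ for which this is possible measures the cost of enforcing invariance. For multisets of scalars there is no cost: $N$ scalars need exactly $N$ latent coordinates \citep{zaheer,wagstaff}.

\citet{tw} took up this question for vectors and tensors. Their tensor model labels the nodes with an \emph{identifier} and then applies nested sums. It is valid on the tensors whose nodes receive distinct labels, and it leaves open what a continuous representation of the remaining tensors requires. For a tensor with $n$ entries, invariance of domain gives $M\ge n$, and a generic projection of invariant polynomials achieves $M=2n+1$ \citep{dg}. Identifiable tensors can form an open dense set of full measure, so one might hope that the remaining tensors cost little. We show that they double the latent dimension.

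\paragraph{Contributions.} We consider tensors of order $K\ge2$ on $N$ nodes with $D$-dimensional features.
\begin{enumerate}
\item As a warmup, Theorem~\ref{thm:warm} gives a sum-decomposable model of latent dimension $n+3LN+1$ for tensors that are identifiable with labels in $\R^L$. This is $(1+o(1))n$ for fixed $L$.
\item Our main result, Theorem~\ref{thm:main}, states that an encoder which is valid outside a closed set of dimension $s<n$ must satisfy
\[
M+s\ \ge\ 2n-21\,(K/N)^{1/3}\,n,
\]
and that $M+s\le 2n$ can be achieved for every $M$ from $n+1$ to $2n+1$. In particular, the optimal latent dimension for universal representation is $(2-o(1))n$. The lower bound assumes only continuity, so it applies to every architecture.
\item Theorem~\ref{thm:approx} shows that, below this threshold, the failure does not fade as the tensors grow. If $M\le(2-\varepsilon)n$ and $N$ is large, some $1$-Lipschitz invariant function cannot be decoded to within $(\varepsilon/K)^{O(1)}$.
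\end{enumerate}
The last two results also hold for undirected weighted graphs.

\paragraph{More on related work.} Latent dimensions for multisets are studied by \citet{wagstaff}, \citet{amir} and \citet{syed}. For weighted graphs, \citet{dg} and \citet{bs} construct features that separate generic inputs, and \citet{hordan} bound the degree of separating polynomials. To our knowledge, no lower bound of the form $(1+c)n$ with $c>0$ has been published for continuous invariants of graphs or of tensors of order $K\ge2$.

The closest result is algebraic. \citet{dj} bound the size of a set of polynomials that separates the \emph{complex} orbits of a finite group, in terms of the stabilizers of points. We also work near a point with a well-chosen stabilizer, and we compare the two arguments in Section~\ref{sec:main}. Our obstruction is the classical one of dual Stiefel--Whitney classes \citep{ms}, written in the language of \citet{fh}. Related obstructions have been used for $k$-regular maps \citep{chisholm} and for phase retrieval \citep{hmw}. Such calculations typically reach the factor two only in dimensions close to a power of two. The main work here is to plant, inside the space of tensors, a symmetry for which the obstruction is nearly maximal for every large $N$ and every $D$.

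{\bf Organization.} Section~\ref{sec:review} recalls the known upper bounds. Section~\ref{sec:warm} treats identifiable tensors, Section~\ref{sec:main} gives the main trade-off, and Section~\ref{sec:approx} concerns approximation. The proofs of the theorems and propositions are in the Appendix.

{\bf Notations.} We write $[N]=\{1,\dots,N\}$ and assume $N,K\ge2$. The \emph{entries} of a tensor are indexed by $[N]^K\times[D]$, so there are $n=DN^K$ of them. In the \emph{undirected case}, $K=2$, the entries are indexed by $\binom{[N]}2\times[D]$, and $n=D\binom N2$. In both cases, each node occurs in at most $Kn/N$ entries. Our domain is the cube $\T=[-1,1]^n$. A permutation $\pi$ of the nodes acts by moving the entries. We write $T\equiv T'$ if $T'=\pi T$ for some $\pi$, and call $T$ \emph{asymmetric} if only the identity fixes it. We use the normalized norms $|T|_1=\|T\|_1/n$ and $|T|_2=\|T\|_2/\sqrt n$, and the edit distance
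\[
\dist(T,T')=\min_\pi|\pi T-T'|_1 .
\]
The dimension of a set is its covering dimension, with $\dim\emptyset=-1$. The unit sphere of a Euclidean space $W$ is $S(W)$.

\section{Review of Universal Representation for Tensor Functions}\label{sec:review}
\begin{definition}
Let $\Omega\subseteq\T$ be permutation-invariant. An \emph{encoder} on $\Omega$ is a continuous permutation-invariant map $\Phi:\Omega\to\R^M$. It is \emph{separating} if $\Phi(T)=\Phi(T')$ implies $T\equiv T'$.
\end{definition}
An encoder on $\T$ is separating if and only if every continuous invariant $f:\T\to\R$ equals $\rho\circ\Phi$ for a continuous $\rho:\R^M\to\R$. One direction follows from compactness and the Tietze extension theorem. For the other, take $f=\dist(\cdot,T)$. The same encoder has to serve all functions here, since otherwise we could take $\Phi=f$.

\begin{theorem}[\citealp{dg,amir}]\label{thm:known}
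(a) For a finite group acting linearly on $\R^n$, there is an invariant polynomial map to $\R^{2n+1}$ that separates orbits.
(b) There is a continuous $\psi:\R^L\to\R^{2LN+1}$ such that $\sum_{i\in[N]}\psi(z_i)$ determines the multiset $\{\{z_1,\dots,z_N\}\}$.
\end{theorem}

\begin{definition}[\citealp{tw}]
An \emph{identifier} is a permutation-equivariant map $l:\T\to\R^{N\times L}$. Its row $l_i(T)$ is the label of node $i$. A tensor is \emph{$l$-identifiable} if its $N$ labels are distinct.
\end{definition}
Identifiable tensors are asymmetric. Theorem~7 of \citet{tw} represents every invariant function on them by $K$ nested sums. For rational labels, the width grows by a factor of at least $2N$ from one sum to the next.

\begin{remark}
For multisets of vectors, Theorem~6 of \citet{tw} passes from a dense set of identifiable inputs to all inputs by continuity. This step fails in general. The encoder there depends only on the images of the multiset under the $D$ maps $x\mapsto(x_d,l(x))$, where $l$ is linear. If $D\ge3$, choose $v_d\ne0$ in the kernel of the $d$-th map. The sums of the even subsets and of the odd subsets of $v_1,\dots,v_D$ form two multisets with the same images. They are different, because $\prod_d(1-[v_d])\ne0$ in the integral group ring of $\R^D$. We do not use that theorem.
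\end{remark}

\section{Warmup: A Sum-decomposable Model on Identifiable Tensors}\label{sec:warm}
On identifiable tensors, about one latent coordinate per entry is enough, and the sums need not be nested. In this section $n=DN^K$.

\begin{theorem}\label{thm:warm}
Let $l$ be a continuous identifier with labels in $\R^L$, and let $\psi$ be as in Theorem~\ref{thm:known}. There is a polynomial map $\phi$ with values in $\R^{n+LN}$ such that
\[
\Phi(T)=\Big(\sum_{i\in[N]}\psi(l_i(T)),\ \sum_{i_1,\dots,i_K\in[N]}\phi\big(l_{i_1}(T),\dots,l_{i_K}(T),T_{i_1\dots i_K}\big)\Big)\in\R^{n+3LN+1}
\]
is a separating encoder on the $l$-identifiable tensors.
\end{theorem}

For example, label node $i$ by the first feature of $T_{i\dots i}$. This gives an encoder of latent dimension $n+3N+1$ that is continuous on $\T$ and separating on an open dense set of full measure. The next section shows that no encoder of this size is separating on all of $\T$ when $N$ is large.

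\section{Latent Dimension versus Excluded Tensors}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $\Omega\subseteq\T$ be nonempty, relatively open and permutation-invariant. Let $s$ be the dimension of the set of asymmetric tensors in $\T\setminus\Omega$. If $\Omega$ has a separating encoder of latent dimension $M$, then
\[
M+s\ \ge\ 2n-21\,(K/N)^{1/3}\,n .
\]
Conversely, for every $M$ with $n<M\le2n+1$, there is such a set $\Omega$ with $\dim(\T\setminus\Omega)\le2n-M$ that has a separating polynomial encoder of latent dimension $M$.
\end{theorem}

Up to the error term, each latent coordinate beyond the first $n$ lowers the dimension of the excluded set by one, and no design does better than a generic projection. Taking $s=-1$ gives the optimal latent dimension.

\begin{corollary}
The smallest latent dimension of a universal representation on $\T$ lies between $2n-21(K/N)^{1/3}n$ and $2n+1$. The lower bound holds even if the encoder is defined only on asymmetric tensors.
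\end{corollary}

The identifiable tensors of a continuous identifier form an open set. Theorems~\ref{thm:warm} and~\ref{thm:main} therefore limit every such identifier.

\begin{corollary}
Let $n=DN^K$. The asymmetric tensors that a continuous identifier with labels in $\R^L$ fails to identify form a set of dimension at least $n-3LN-1-21(K/N)^{1/3}n$.
\end{corollary}

We now describe the proof of the lower bound. We construct a tensor $B$ whose automorphism group is $E=\F_2^k$. Near $B$, the only symmetry left is the linear action of $E$. We then apply a theorem of Borsuk--Ulam type to differences $\Phi(T+v)-\Phi(T-v)$, where $T$ runs over a large family of asymmetric tensors near $B$.

Let $x_1,\dots,x_k$ be the coordinate functions on $E$. We identify a linear form $\chi$ in these variables with the real character $e\mapsto(-1)^{\chi(e)}$. The \emph{level} of $\chi\ne0$ is the largest $j$ such that $x_j$ occurs in $\chi$. There are $2^{j-1}$ characters of level $j$.

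\begin{definition}
A \emph{ladder} is a sequence $q_1,\dots,q_k\in\{1,2,4,\dots\}$ with $q_j\in\{q_{j+1},2q_{j+1}\}$ for $j<k$. We put $\nu_j=2^{j-1}q_j$ and $\nu=\sum_j\nu_j$. An orthogonal representation $W$ of $E$ \emph{carries} the ladder if, for every $j$, it contains each character of level $j$ at least $q_j+1$ times.
\end{definition}

Given such a $W$, choose $W_j\subseteq W$ consisting of $q_j$ copies of each character of level $j$. These subspaces are mutually orthogonal. Let
\[
Y=\{y_1+\dots+y_k:\ y_j\in S(W_j)\}.
\]
If the first nonzero coordinate of $e\in E$ is the $j$-th, then $e$ acts on $W_j$ as $-1$. Hence, in the norm of $W$,
\begin{equation}\label{eq:free}
|y|=\sqrt k\quad\text{and}\quad|ey-y|\ge2\qquad\text{for all }y\in Y,\ e\in E\setminus\{0\}.
\end{equation}

\begin{proposition}\label{prop:bu}
Let $W$ carry a ladder, and let $\nu\le M<2\nu$. Let $Y_0\subseteq Y$ be closed and $E$-invariant, and suppose that $Y_0=\emptyset$ or $\dim Y_0\le2\nu-M-\nu_1-2^k$. Then there is a compact $E$-invariant set $Y_1\subseteq Y\setminus Y_0$ with the following property. Every continuous $h:Y_1\times S(W)\to\R^M$ that satisfies
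\[
h(ey,ev)=h(y,v)\quad(e\in E),\qquad h(y,-v)=-h(y,v)
\]
has a zero.
\end{proposition}

To use this result we need $\nu$ close to $n$, while $E$ stays small. Constant ladders only give values of $\nu$ near powers of two. General ladders correspond to binary expansions with digits $1$ and $2$, and every positive integer has such an expansion.

\begin{proposition}\label{prop:ladder}
For real numbers $\Lambda\ge4$ and $A\ge\Lambda^2$, there is a ladder with
\[
2^k\le\Lambda^2,\qquad \nu_1<2A/\Lambda,\qquad q_k\ge A/\Lambda^2,\qquad A(1-4/\Lambda)\le\nu\le A-\nu_1 .
\]
\end{proposition}

It remains to realize the ladder by permuting nodes. Let $E$ act on $\F_2^j$ by translation through its first $j$ coordinates. We say that an orbit isomorphic to this one has \emph{type} $j$.

\begin{proposition}\label{prop:action}
Let $b_1,\dots,b_k\ge0$ be integers with $\sum_j2^jb_j\le n-2^{k+2}Kn/N$. Then $E$ acts on the nodes in such a way that, for every $j$, the entries include $b_j$ orbits of type $j$. Each entry in the chosen orbits of type $k$ contains a node with trivial stabilizer.
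\end{proposition}

The real functions on an orbit of type $j$ contain each character of level at most $j$ once. For a ladder, put
\begin{equation}\label{eq:c}
c_j=q_j-q_{j+1}\quad(j<k),\qquad c_k=q_k+1 .
\end{equation}
Since $\sum_{i\ge j}c_i=q_j+1$, the representation $\bigoplus_j\R^{c_j}\otimes\R^{\F_2^j}$ carries the ladder. Its dimension is
\begin{equation}\label{eq:dim}
\sum_j2^jc_j=\nu+\nu_1+2^k .
\end{equation}
It therefore fits into the space of tensors with $\nu=(1-o(1))n$. The details are in Appendix~\ref{app:main}.

\paragraph{Relation to the results of \citet{dj}.} They prove that if $n+r-1$ polynomials separate the orbits in $\mathbb C^n$, then every stabilizer is generated by elements whose fixed spaces have codimension at most $r$. A stabilizer of large prime order that moves almost all nodes then gives the bound $(2-o(1))n$ for complex polynomial invariants of tensors. This does not bound continuous encoders, or even polynomials that only separate real orbits. Nor does that choice of stabilizer carry over. Its local model is a cone over a lens space of odd order, and such spaces embed in about $3/2$ times their dimension \citep{rees}. This is why we use a group of involutions.

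\section{Universal Approximation of Tensor Functions}\label{sec:approx}
The tensors confused in the proof of Theorem~\ref{thm:main} may be extremely close to each other. That theorem therefore leaves room for a smaller encoder whose error tends to zero as $N$ grows. Our last result excludes this.

\begin{theorem}\label{thm:approx}
There is an absolute constant $C$ such that the following holds. Let $0<\varepsilon<1$, $N\ge(K/\varepsilon)^C$ and $c=(\varepsilon/K)^C$. For every encoder $\Phi$ on $\T$ of latent dimension $M\le(2-\varepsilon)n$, there are $T,T'\in\T$ with
\[
\Phi(T)=\Phi(T')\qquad\text{and}\qquad\dist(T,T')\ge c .
\]
\end{theorem}

The function $f=\dist(\cdot,T)$ is invariant and $1$-Lipschitz for $|\cdot|_1$. Every decoder, continuous or not, misses it by at least $c/2$ at $T$ or at $T'$. Likewise, an invariant autoencoder with this latent dimension reconstructs some tensor with an error of at least $c/2$ in edit distance.

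The proof adds two ingredients to that of Theorem~\ref{thm:main}. A random choice of $B$ rules out permutations that are far from $E$. A subspace in which every vector is spread over many entries rules out those that are close to $E$.

\begin{remark}
Finite precision does not remove the obstruction if stability is required. Under the assumptions of Theorem~\ref{thm:approx} on $N$ and $M$, let $\Phi$ be defined only on the tensors in $\T$ with entries in $2^{-b}\mathbb Z$, where $b\in\mathbb N$. Suppose that
\[
\dist(T,T')\le\|\Phi(T)-\Phi(T')\|_\infty\le\lambda\,\dist(T,T')
\]
on these tensors. Extend each coordinate to a function on $\T$ that is $\lambda$-Lipschitz for $\dist$, apply the theorem, and round the two tensors. This gives $\lambda\ge c\,2^b-1$.
\end{remark}

\section{Conclusion}
We determined the leading term of the latent dimension for continuous invariant encoders of graphs and tensors. It is $n$ for identifiable inputs with short labels, $2n$ for all inputs, and $2n-s$ when a closed set of dimension $s$ may be excluded. Uniform approximation has the same threshold as exact representation. We have not determined the second-order term, and the exponent $1/3$ is unlikely to be optimal. Our argument also does not cover multisets ($K=1$), because it uses entries on pairs of nodes to prescribe the automorphism group.

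\appendix

\section{Proof of Theorem~\ref{thm:warm}}
Let $p(z)$ be the vector of all monomials of degree less than $N$ in $z\in\R^L$. If $z_1,\dots,z_N$ are distinct, then $p(z_1),\dots,p(z_N)$ are linearly independent, by interpolation. For every such tuple $\mathbf z$, the linear map
\[
T\longmapsto\Theta(\mathbf z,T)=\sum_{i_1,\dots,i_K}p(z_{i_1})\otimes\dots\otimes p(z_{i_K})\otimes T_{i_1\dots i_K}
\]
is therefore injective on $\R^n$.

Consider the triples $(A,\mathbf z,T)$ in which $A$ is a matrix with $n+LN$ rows, the $z_i$ are distinct, $\|T\|_2=1$, and $A\Theta(\mathbf z,T)=0$. The pairs $(\mathbf z,T)$ form a manifold of dimension $LN+n-1$, and each pair imposes $n+LN$ independent linear conditions on $A$. So the triples form a manifold of smaller dimension than the space of matrices, and some $A$ occurs in none of them. Fix this $A$ and put
\[
\phi(z_1,\dots,z_K,a)=A\big(p(z_1)\otimes\dots\otimes p(z_K)\otimes a\big).
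\]

Suppose that $\Phi(T)=\Phi(T')$ and $T$ is identifiable. The first sum shows that $T$ and $T'$ have the same multiset of labels. After permuting $T'$, we have $l(T)=l(T')=\mathbf z$. The second sum now gives $A\Theta(\mathbf z,T-T')=0$, so $T=T'$. \qed

\section{Proof of Proposition~\ref{prop:bu}}
Let $p$ be the smallest multiple of $\nu_1$ that exceeds $M$. Since $\nu_1$ divides $\nu$, we have $\nu<p\le2\nu$ and $p\le M+\nu_1$.

We have $\nu_{j+1}\in\{\nu_j,2\nu_j\}$, so $\nu_{j+1}\le\nu_1+\sum_{i\le j}\nu_i$ by induction. Consequently every multiple of $\nu_1$ in $[0,\nu]$ is a subset sum of $\nu_1,\dots,\nu_k$. Choose $J\subseteq[k]$ with $\sum_{j\in J}\nu_j=p-\nu$. Among equal terms we take those with the largest indices, so that
\begin{equation}\label{eq:J}
j\in J,\quad i>j,\quad\nu_i=\nu_j\quad\Longrightarrow\quad i\in J .
\end{equation}
Let $\sigma_j=1$ for $j\in J$, and $\sigma_j=0$ otherwise. In $\F_2[x_1,\dots,x_k,t]$, define
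\[
u_j=\prod_{\chi\text{ of level }j}\chi,\qquad g_j=\prod_{\chi\text{ of level }j}(t+\chi),\qquad g=\prod_jg_j^{\,q_j+\sigma_j},\qquad\omega=\prod_{j\notin J}u_j^{q_j-1}.
\]
The $u_j$ are the invariants of \citet{mui}. Let $R=\F_2[x_1,\dots,x_k]/(u_1^{q_1},\dots,u_k^{q_k})$.

\begin{lemma}\label{lem:alg}
The element $\omega t^M$ is nonzero in $R[t]/(g)$.
\end{lemma}

We first deduce the proposition. We use Borel equivariant cohomology with coefficients in $\F_2$; for a free action this is the cohomology of the quotient.

Let $U\subseteq W$ consist of $q_j+\sigma_j$ copies of each character of level $j$, for all $j$. The group $\Gamma=E\times\F_2$ acts on $Z=Y\times S(U)$, where $E$ acts diagonally and the last generator sends $(y,v)$ to $(y,-v)$. We have $H^*_\Gamma(\mathrm{pt})=\F_2[x_1,\dots,x_k,t]$, where $t$ is the character of the last factor.

\begin{fact}[see \citealp{ms,fh}]\label{fact:euler}
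The mod~$2$ Euler class of a representation $V$ of $\Gamma$ is the product of its characters. It vanishes in $H_\Gamma^*(X)$ if there is a nowhere-zero equivariant map $X\to V$. If it is not a zero divisor in $H_\Gamma^*(X)$, then, by the Gysin sequence, $H_\Gamma^*(X\times S(V))$ is the quotient of $H_\Gamma^*(X)$ by this class.
\end{fact}

The Euler classes of the factors of $Z=S(W_1)\times\dots\times S(W_k)\times S(U)$ are $u_1^{q_1},\dots,u_k^{q_k},g$. Each is monic in a variable that does not occur in its predecessors, so it is not a zero divisor modulo them. Hence
\[
H_\Gamma^*(Z)=R[t]/(g).
\]

We claim that $\omega$ vanishes in $H_E^*(O)$ for some open $E$-invariant set $O$ with $Y_0\subseteq O\subseteq Y$. If $Y_0=\emptyset$, take $O=\emptyset$. Otherwise,
\[
\deg\omega=\sum_{j\notin J}(\nu_j-2^{j-1})>2\nu-p-2^k\ge2\nu-M-\nu_1-2^k\ge\dim Y_0 .
\]
By \eqref{eq:free}, $E$ acts freely on $Y$, so $Y_0/E$ is a compact subset of the manifold $Y/E$ and has the same dimension as $Y_0$. \v Cech cohomology vanishes above the covering dimension. The \v Cech cohomology of $Y_0/E$ is also the direct limit of the cohomology of its neighborhoods \citep[Chapter~6]{spanier}. The claim follows.

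Choose an open $E$-invariant set $O'\supseteq Y\setminus O$ whose closure is disjoint from $Y_0$, and let $Y_1$ be this closure. Suppose that a map $h$ as in the statement has no zero. Its restriction to $O'\times S(U)$ is a nowhere-zero equivariant map to the sum of $M$ copies of the character $t$. By Fact~\ref{fact:euler}, $t^M$ vanishes on $O'\times S(U)$. The class $\omega$ vanishes on $O\times S(U)$. These two open sets cover $Z$, so the cup product $\omega t^M$ vanishes on $Z$. This contradicts Lemma~\ref{lem:alg}. \qed

\subsection{Proof of Lemma~\ref{lem:alg}}
Put $P_j=t\,g_1\cdots g_j$. This is the product of $t+\chi$ over all $\chi$ in the span of $x_1,\dots,x_j$. We claim that $P_j$ is additive as a polynomial in $t$, and that
\begin{equation}\label{eq:rec}
P_0=t,\qquad g_j=P_{j-1}+u_j,\qquad P_j=P_{j-1}(P_{j-1}+u_j).
\end{equation}
Indeed, if $P_{j-1}$ is additive, then $g_j=P_{j-1}(t+x_j)=P_{j-1}(t)+P_{j-1}(x_j)$, and $P_{j-1}(x_j)=u_j$. Then $P_j=P_{j-1}^2+u_jP_{j-1}$ is additive as well.

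For the moment, regard $u_1,\dots,u_k$ as indeterminates and use \eqref{eq:rec} as a definition. The polynomials $P_j$ and $g_j$ are monic in $t$, so they are invertible in the ring of Laurent series $\F_2[u_1,\dots,u_k]((t^{-1}))$. Define integers by
\[
s_k=0,\qquad s_{j-1}=2s_j+(1+\sigma_j)q_j .
\]
Then $2^js_j=\sum_{i>j}(1+\sigma_i)\nu_i$, and in particular $s_0=p$. If $j\in J$, then \eqref{eq:J} shows that every term of this sum is divisible by $2\nu_j=2^jq_j$. Thus
\begin{equation}\label{eq:div}
q_j\text{ divides }s_j\qquad\text{for all }j\in J.
\end{equation}

Let $G_j=P_j^{-s_j}\prod_{i\le j}g_i^{-q_i-\sigma_i}$, so that $G_k=1/g$ and $G_0=t^{-p}$. By \eqref{eq:rec},
\[
G_j=(P_{j-1}+u_j)^{-s_j-q_j-\sigma_j}\cdot P_{j-1}^{-s_j}\prod_{i<j}g_i^{-q_i-\sigma_i},
\]
and only the first factor involves $u_j$.

{\bf Case 1 ($j\notin J$).} The coefficient of $u_j^0$ in the first factor is $P_{j-1}^{-s_j-q_j}$. So the coefficient of $u_j^0$ in $G_j$ is $G_{j-1}$.

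{\bf Case 2 ($j\in J$).} By the binomial series, the coefficient of $u_j^{q_j-1}$ in the first factor is
\[
\binom{s_j+2q_j-1}{q_j-1}P_{j-1}^{-s_j-2q_j}.
\]
By \eqref{eq:div}, the upper index is congruent to $-1$ modulo $q_j$, which is a power of two. The binomial coefficient is therefore odd, by Lucas' theorem. So the coefficient of $u_j^{q_j-1}$ in $G_j$ is $G_{j-1}$.

Applying the two cases for $j=k,\dots,1$, we find that the coefficient of the monomial $\prod_{j\in J}u_j^{q_j-1}$ in $1/g$ is $t^{-p}$. Hence the coefficient of $t^{-p}$ in $\omega/g$ is a polynomial in $u_1,\dots,u_k$ that contains the monomial $\prod_{j\in[k]}u_j^{q_j-1}$.

Now map this identity to $R((t^{-1}))$. A monomial $\prod_ju_j^{a_j}$ is zero in $R$ if some $a_j\ge q_j$. The remaining monomials are linearly independent in $R$. To see this, use the lexicographic order with $x_k>\dots>x_1$. The relations $u_j^{q_j}$ have the pairwise coprime leading terms $x_j^{\nu_j}$, so they form a Gr\"obner basis. The remaining monomials have the distinct leading terms $\prod_jx_j^{2^{j-1}a_j}$, none of which is divisible by any $x_j^{\nu_j}$.

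It follows that the coefficient of $t^{-p}$ in $\omega/g$ is nonzero in $R$. If $\omega t^M$ were a multiple of $g$ in $R[t]$, then $\omega/g$ would lie in $t^{-M}R[t]$. This is impossible, since $p>M$. \qed

\section{Proof of Proposition~\ref{prop:ladder}}
Let $Q$ be the power of two with $A/\Lambda\le Q<2A/\Lambda$, and put $m=\lfloor A/Q\rfloor-1$. Then $1\le m\le\Lambda-1$. Write
\[
m=\sum_{i=0}^{r-1}\delta_i2^i,\qquad\delta_i\in\{1,2\}.
\]
Such an expansion is obtained by choosing $\delta_0\equiv m\pmod 2$ and continuing with $(m-\delta_0)/2$. Since $m\ge2^r-1$, we have $2^r\le\Lambda$.

Let $\nu_1\le\dots\le\nu_k$ list each number $2^iQ$ exactly $\delta_i$ times, and put $q_j=\nu_j/2^{j-1}$. Then $\nu_1=Q$ and $k\le2r$, so $2^k\le\Lambda^2$. Moreover, $q_j/q_{j+1}=2\nu_j/\nu_{j+1}\in\{1,2\}$, and
\[
q_k=2^{r-k}Q\ge Q/\Lambda\ge A/\Lambda^2\ge1 .
\]
So the $q_j$ form a ladder. Finally, $\nu=mQ$ lies between $A-2Q$ and $A-Q$. \qed

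\section{Proof of Proposition~\ref{prop:action}}
Put $\Delta=Kn/N$. We allocate nodes in blocks. A block of type $j$ consists of $2^j$ nodes that form one orbit of type $j$. Blocks are added in order of nondecreasing type, and nodes left over at the end are fixed by $E$.

Call an entry \emph{usable} if all its nodes are allocated and, in the undirected case, its two nodes lie in different blocks. The stabilizer of a usable entry is the intersection of the stabilizers of its nodes, and these stabilizers decrease as the type increases. Adding a block of type $j$ therefore creates at most $2^j\Delta$ usable entries, and they form orbits of type $j$. If $j=k$, each of them contains a node with trivial stabilizer.

For $j=1,\dots,k$, add blocks of type $j$ until they have created at least $2^jb_j$ usable entries. At every moment, the number of usable entries is less than
\[
\sum_j2^jb_j+2^{k+1}\Delta\le n-2^{k+1}\Delta .
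\]
Suppose that at some moment fewer than $2^k$ nodes were unallocated. At most $2^k\Delta$ entries would contain such a node. In the undirected case, at most $2^kDN/2\le2^k\Delta$ further entries lie inside a block. So at least $n-2^{k+1}\Delta$ entries would be usable, a contradiction. Thus we never run out of nodes, and the process ends with all the required orbits. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
A function $\beta$ on unordered pairs of distinct nodes defines a tensor as follows. An entry whose first two nodes are $u\ne v$ has the value $\beta(\{u,v\})$, and all other entries are zero. In the undirected case we use the two nodes of the entry. Each pair accounts for at least $n/N^2$ entries.

\subsection{The lower bound}
The set $\Omega$ contains a small ball around a tensor with distinct entries, and a separating encoder is injective on this ball. So $M\ge n$ by invariance of domain, and $M+s\ge0$. Put $\Lambda=(N/K)^{1/3}$. The claimed bound is negative if $\Lambda<9$, so assume that $\Lambda\ge9$. Note that $\Lambda^2\le n/\Lambda$.

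{\bf The representation.} Apply Proposition~\ref{prop:ladder} with $A=n(1-5/\Lambda)\ge\Lambda^2$. The ladder satisfies
\begin{equation}\label{eq:sizes}
n(1-9/\Lambda)\le\nu\le n,\qquad\nu_1\le2n/\Lambda,\qquad2^k\le\Lambda^2\le n/\Lambda .
\end{equation}
By \eqref{eq:dim},
\[
\sum_j2^jc_j\le A+\Lambda^2\le n-4n/\Lambda\le n-2^{k+2}Kn/N .
\]
Apply Proposition~\ref{prop:action} with $b_j=c_j$. The tensors supported on the chosen orbits form a subspace $W\subseteq\R^n$ that carries the ladder. Since $c_k\ge1$, some node $o$ has trivial stabilizer, and we regard $E$ as a group of permutations of the nodes.

{\bf The base tensor.} Let $\beta$ take values in $[0,1/2]$, be constant on each $E$-orbit of pairs, and take different values on different orbits. Let $B$ be its tensor. We claim that $\pi B=B$ only if $\pi\in E$.

Such a $\pi$ preserves every orbit of pairs. There are at least $N/2^k\ge3$ orbits of nodes. Given a node $u$, choose $v,w$ such that $Eu$, $Ev$ and $Ew$ are distinct. Then $\pi u\in(Eu\cup Ev)\cap(Eu\cup Ew)=Eu$. After composing $\pi$ with an element of $E$, we may therefore assume that $\pi o=o$. For each $v\ne o$, we have $\{o,\pi v\}=\{eo,ev\}$ for some $e\in E$. If $eo=o$, then $e=0$ and $\pi v=v$. If $ev=o$, then $\pi v=eo=v$, because $e$ is an involution. So $\pi$ is the identity, which proves the claim.

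Consequently, there is $\eta>0$ such that, for all $w,w'\in W$ of norm at most $\sqrt k+1$, we have $B+\eta w\in\T$ and
\begin{equation}\label{eq:slice}
\pi(B+\eta w)=B+\eta w'\quad\Longrightarrow\quad\pi\in E\ \text{ and }\ \pi w=w' .
\end{equation}

{\bf The collision.} By \eqref{eq:free} and \eqref{eq:slice}, $B+\eta y$ is asymmetric for every $y\in Y$. The set
\[
Y_0=\{y\in Y:\ B+\eta y\notin\Omega\}
\]
is closed and $E$-invariant, and $\dim Y_0\le s$. Suppose that $M+s<2\nu-\nu_1-2^k$. Then $\nu\le n\le M<2\nu$, and Proposition~\ref{prop:bu} provides a compact set $Y_1$ disjoint from $Y_0$. Since $\Omega$ is open, there is $\delta\in(0,1/2]$ such that
\[
h(y,v)=\Phi\big(B+\eta(y+\delta v)\big)-\Phi\big(B+\eta(y-\delta v)\big)
\]
is defined on $Y_1\times S(W)$, where $\Phi$ is the separating encoder. This map is continuous, $E$-invariant and odd in $v$, so it has a zero $(y,v)$.

By separation and \eqref{eq:slice}, $e(y+\delta v)=y-\delta v$ for some $e\in E$. This is impossible for $e=0$. For $e\ne0$ it gives $|ey-y|\le2\delta\le1$, contrary to \eqref{eq:free}. We conclude from \eqref{eq:sizes} that
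\[
M+s\ge2\nu-\nu_1-2^k\ge2n-21n/\Lambda .
\]

\subsection{The upper bound}
We use the dimension count of \citet{dg}. Let $\Psi:\R^n\to\R^{2n+1}$ be the polynomial map of Theorem~\ref{thm:known}(a). Consider the semialgebraic set
\[
\big\{(A,T,T')\in\R^{M\times(2n+1)}\times\T\times\T:\ T\not\equiv T',\ A(\Psi(T)-\Psi(T'))=0\big\}.
\]
Each pair $(T,T')$ imposes $M$ independent linear conditions on $A$, so the set has dimension at most $M(2n+1)+2n-M$. For generic $A$, its fiber has dimension at most $2n-M$, and the fiber is empty if $M=2n+1$. Project this fiber to the coordinate $T$ and take the closure. Neither operation increases the dimension of a semialgebraic set, and the result is permutation-invariant. Its complement $\Omega$ in $\T$ is nonempty because $2n-M<n$, and $A\Psi$ is separating on $\Omega$. \qed

\section{Proof of Theorem~\ref{thm:approx}}
In this proof, a positive quantity is \emph{polynomially large} if it is at least $(\varepsilon/K)^{C'}$ for an absolute constant $C'$. Since $\varepsilon/K\le1/2$, absolute factors can be absorbed into the exponent. Each requirement that $N$ be large will follow from $N\ge(K/\varepsilon)^C$.

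\begin{fact}[\citealp{kashin,gg}]\label{fact:gg}
There is an absolute constant $C_0$ such that, for all $1\le m<b$, some subspace of $\R^b$ of codimension $m$ satisfies
\[
\|a\|_2\le C_0\sqrt{\frac{1+\log(b/m)}{m}}\ \|a\|_1\qquad\text{for all }a\text{ in the subspace.}
\]
\end{fact}

{\bf A subspace of spread vectors.} Put $\Lambda=13/\varepsilon$ and $A=n(1-2/\Lambda)\ge n/2$, and assume that $N\ge8K\Lambda^3$. Take the ladder of Proposition~\ref{prop:ladder} and the numbers $c_j$ of \eqref{eq:c}. Then
\[
2\nu\ge2n(1-6/\Lambda)>(2-\varepsilon)n\ge M .
\]
By appending zero coordinates to $\Phi$, we may assume that $M=2\nu-1$. Let $b_j=\lceil(1+1/\Lambda)c_j\rceil$. By \eqref{eq:dim},
\[
\sum_j2^jb_j\le(1+1/\Lambda)(A+\Lambda^2)+2^{k+1}\le n-n/\Lambda+4\Lambda^2\le n-2^{k+2}Kn/N .
\]
Proposition~\ref{prop:action} gives an action of $E$ on the nodes and a coordinate subspace $\bigoplus_j\R^{b_j}\otimes\R^{\F_2^j}$ of $\R^n$.

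If $c_j\ne0$, then $b_j\ge c_j\ge q_k\ge n/(2\Lambda^2)$ and $b_j-c_j\ge b_j/(\Lambda+1)$. For these $j$, Fact~\ref{fact:gg} gives a $c_j$-dimensional subspace $H_j\subseteq\R^{b_j}$ on which $\|a\|_1\ge\kappa\sqrt n\,\|a\|_2$, where $\kappa\le1$ is polynomially large. The subspace
\[
W=\bigoplus_{j:\,c_j\neq0}H_j\otimes\R^{\F_2^j}
\]
is $E$-invariant and carries the ladder. Each $w\in W$ is a concatenation of vectors from the spaces $H_j$, padded with zeros. Adding the inequalities for these vectors gives
\begin{equation}\label{eq:spread}
|w|_1\ge\kappa|w|_2\qquad\text{for all }w\in W .
\end{equation}
Put $\theta=\kappa^2/(4K)$. Call a permutation \emph{far} if it differs from every $e\in E$ on at least $\theta N$ nodes.

\begin{lemma}\label{lem:base}
For large $N$, there are an $E$-invariant tensor $B$ with entries in $\{0,1/2\}$ and a polynomially large $\gamma\le1$ such that $|\pi B-B|_1\ge\gamma$ for every far $\pi$.
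\end{lemma}

{\bf The collision.} Let $\eta=\min\{\gamma/(8\Lambda),\ \kappa/(16\Lambda^2)\}$. For $w\in W$, let $T(w)\in\T$ be obtained by truncating the entries of $B+\eta w$ to $[-1,1]$. The map $w\mapsto\Phi(T(w))$ is continuous and $E$-invariant. Equip $W$ with the norm $|\cdot|_2$, and apply Proposition~\ref{prop:bu} with $Y_0=\emptyset$ to
\[
h(y,v)=\Phi\big(T(y+v/2)\big)-\Phi\big(T(y-v/2)\big).
\]
We obtain $w=y+v/2$ and $w'=y-v/2$ with $\Phi(T(w))=\Phi(T(w'))$. By \eqref{eq:free} and $|v|_2=1$,
\begin{equation}\label{eq:apart}
|w|_2,\ |w'|_2\le\sqrt k+\tfrac12\le\Lambda,\qquad|ew-w'|_2\ge1\quad\text{for all }e\in E .
\end{equation}
Truncation changes an entry $i$ only if $|\eta w_i|>1/2$, and then by at most $|\eta w_i|\le2\eta^2w_i^2$. The same holds for $w'$. Hence, for every permutation $\pi$,
\[
|\pi T(w)-T(w')|_1\ge|X_\pi|_1-4\eta^2\Lambda^2,\qquad\text{where }X_\pi=\pi(B+\eta w)-(B+\eta w').
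\]

{\bf Case 1 ($\pi$ is far).} Then $|X_\pi|_1\ge\gamma-2\eta\Lambda$, and so $|\pi T(w)-T(w')|_1\ge\gamma/2$.

{\bf Case 2 ($\pi$ is not far).} Then $\pi$ agrees with some $e\in E$ on all but at most $\theta N$ nodes. So $X_\pi$ equals $\eta(ew-w')$ outside a set of at most $K\theta n$ entries. By the Cauchy--Schwarz inequality, these entries contribute at most $\sqrt{K\theta}\,|ew-w'|_2=(\kappa/2)|ew-w'|_2$ to $|ew-w'|_1$. Now \eqref{eq:spread} and \eqref{eq:apart} give $|X_\pi|_1\ge\eta\kappa/2$, and so $|\pi T(w)-T(w')|_1\ge\eta\kappa/4$.

Thus $\dist(T(w),T(w'))\ge\min\{\gamma/2,\ \eta\kappa/4\}$, which is polynomially large. \qed

\subsection{Proof of Lemma~\ref{lem:base}}
Give each $E$-orbit of unordered pairs an independent uniform value in $\{0,1/2\}$. Let $\beta$ be the resulting function on pairs, and let $B$ be its tensor, as in Appendix~\ref{app:main}. Fix a far permutation $\pi$, and call a pair $P$ \emph{displaced} if $\pi P$ is not in the $E$-orbit of $P$.

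At least $b_k\ge n/(2\Lambda^2)$ entries contain a node with trivial stabilizer. So there are at least $N/(2K\Lambda^2)$ such nodes. Let $o$ be one of them, and let $v\notin Eo\cup E(\pi o)$. If $\{o,v\}$ is not displaced, then $\{\pi o,\pi v\}=\{eo,ev\}$ for some $e$. By the choice of $v$, this means that $\pi o=eo$ and $\pi v=ev$. At most one $e$ satisfies the first equation. Since $\pi$ is far, $\{o,v\}$ is therefore displaced for at least $\theta N-2^{k+1}$ nodes $v$. For large $N$ this number is at least $\theta N/2$, and there are at least $\theta N^2/(8K\Lambda^2)$ displaced pairs in total.

Greedily select displaced pairs $P_1,\dots,P_m$ so that the $2m$ orbits of the pairs $P_i$ and $\pi P_i$ are all distinct. Each selection rules out at most $4\cdot2^k\le4\Lambda^2$ pairs. We thus reach $m\ge\alpha N^2$, where $\alpha=\theta/(32K\Lambda^4)$ is polynomially large.

The events $\beta(P_i)\ne\beta(\pi P_i)$ are independent and have probability $1/2$. By Hoeffding's inequality, fewer than $m/4$ of them occur with probability at most $\exp(-\alpha N^2/8)$. This is less than $1/N!$ for large $N$. So there is a choice of $\beta$ for which at least $\alpha N^2/4$ of these events occur for every far $\pi$. Each pair accounts for at least $n/N^2$ entries, which gives $|\pi B-B|_1\ge\alpha/8$. Take $\gamma=\alpha/8$. \qed

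\end{document}
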